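\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\EG}{\mathsf{ExpGaps}}
\newcommand{\STI}{\mathsf{SumToInfinity}}
\newcommand{\Fol}{\mathrm{Fol}}
\newcommand{\opp}{\overline{P}}

\title{Finite memory and $\omega$-regularity\\ over finitely branching game graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study objectives for which \emph{both} players have simple strategies in games on graphs. The known theorems deriving $\omega$-regularity from this assumption use graphs with infinite branching. We settle the finitely branching case for prefix-independent objectives over a finite alphabet, and the answer depends on the memory model. We construct such an objective that is not $\omega$-regular, although three states of general memory suffice for both players over every finitely branching graph. With chromatic memory or $\varepsilon$-memory, finite-memory determinacy over finitely branching graphs does imply $\omega$-regularity, and positional determinacy yields exactly the parity objectives. With general memory, it still implies agreement with an $\omega$-regular objective on all ultimately periodic words.
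\end{abstract}

\section{Context and contribution}\label{sec:intro}

A \emph{game graph} is a directed graph without dead-ends, possibly infinite and with parallel edges, whose vertices are divided between Eve and Adam and whose edges are labelled by letters of an alphabet $C$. A token moves along the edges, each edge being chosen by the owner of its source. Eve wins if the resulting infinite word belongs to a given \emph{objective} $W\subseteq C^\omega$, and Adam wins otherwise. A game graph is \emph{finitely branching} if each vertex has finitely many outgoing edges. The \emph{residuals} of $W$ are the sets $u^{-1}W=\{x\mid ux\in W\}$ for $u\in C^*$, and $W$ is \emph{prefix-independent} if it has only one residual.

A \emph{finite-memory} strategy has a finite set of states, with an initial one. It updates its state after each move as a function of the current state and the edge taken, and it chooses moves as a function of the current vertex and state. It is \emph{positional} if it has one state. We call this model \emph{general} memory. Two more demanding models are in common use. In \emph{chromatic} memory~\cite{Kop08}, updates see only the label of the edge. In \emph{$\varepsilon$-memory}~\cite{CO25}, the game graph may also have unlabelled edges, along which the state cannot change; we only need graphs in which these edges form no infinite path. For each of the three models, we say that $W$ is \emph{finite-memory determined} over a class of game graphs if, from every vertex of every graph in the class, one of the players has a winning strategy of that kind. The memory may depend on the graph and on the vertex.

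Simple strategies for one player are compatible with complicated objectives. Casares, Ohlmann and Vandenhove~\cite{COV} proved that Eve has positional strategies for the $\boldsymbol\Pi^0_3$-complete objective $\STI$, which asks that the sum of integer weights tend to $+\infty$. Sun~\cite{Sun} has since given a $\boldsymbol\Sigma^0_4$-complete example. Simple strategies for both players are far more restrictive. Colcombet and Niwi\'nski~\cite{CN06} showed that a prefix-independent objective that is positional for both players over all game graphs is a parity objective. Bouyer, Randour and Vandenhove~\cite{BRV23} showed that finite chromatic memory for both players over all game graphs characterises $\omega$-regularity.

These two characterisations rely on infinite branching. As pointed out in~\cite{CN06,BRV23}, they fail without it: the parity objective with infinitely many priorities of~\cite{GW06} is positional for both players over finitely branching graphs. Discounted-sum thresholds give further non-regular examples. However, the first example has an infinite alphabet, and the others have infinitely many residuals. This leaves the most common setting unresolved. \emph{If a prefix-independent objective over a finite alphabet is finite-memory determined over finitely branching graphs, must it be $\omega$-regular?}

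We answer this question for the three memory models. Write a word of $\{a,b\}^\omega$ as $a^{n_0}b\,a^{n_1}b\cdots$ and call $n_0,n_1,\dots$ its \emph{gaps}; there is one gap for each occurrence of $b$. Let
\[
\EG=\Bigl\{x\in\{a,b\}^\omega \Bigm| x\text{ has finitely many $b$'s, or }\liminf_{i\to\infty} n_i/4^i>0\Bigr\}.
\]

\begin{theorem}\label{thm:example}
The objective $\EG$ is prefix-independent and not $\omega$-regular. From every vertex of every finitely branching game graph, one of the players has a winning strategy with three states of general memory.
\end{theorem}

Our second theorem shows that such an example must look $\omega$-regular on \emph{ultimately periodic} words (those of the form $uv^\omega$), and that none exists for the other two models.

\begin{theorem}\label{thm:regular}
Let $C$ be finite and let $W\subseteq C^\omega$ have finitely many residuals.
\begin{enumerate}
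\item If $W$ is finite-memory determined over finitely branching graphs with general memory, then some $\omega$-regular objective has the same ultimately periodic words as $W$.
\item The objective $W$ is finite-memory determined over finitely branching graphs with chromatic memory if and only if it is $\omega$-regular. The same holds for $\varepsilon$-memory.
\end{enumerate}
\end{theorem}

Recall that a parity objective assigns a natural number to each letter and asks that the largest number seen infinitely often be even.

\begin{corollary}\label{cor:parity}
A prefix-independent objective over a finite alphabet is positionally determined over finitely branching graphs if and only if it is a parity objective.
\end{corollary}

By Theorems~\ref{thm:example} and~\ref{thm:regular}, three states of general memory cannot always be replaced by finite chromatic memory over finitely branching graphs. Kozachinskiy~\cite{Koz} obtained an infinite separation of the two models over finite graphs. He asked for a prefix-independent example, and for one with finite general memory for both players~\cite[Problems~2 and~3]{Koz}. The objective $\EG$ answers both questions for finitely branching graphs, though not for finite graphs, where they were posed.

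Section~\ref{sec:example} proves Theorem~\ref{thm:example}. Section~\ref{sec:periodic} proves the first item of Theorem~\ref{thm:regular}, and Section~\ref{sec:all} proves the second item and Corollary~\ref{cor:parity}. We often use the standard fact that two $\omega$-regular objectives with the same ultimately periodic words are equal.

The objective $\EG$ is in $\boldsymbol\Sigma^0_2$. We do not know whether a prefix-independent objective over a finite alphabet can be both $\boldsymbol\Pi^0_3$-complete and finite-memory determined over finitely branching graphs.

\section{Finite-memory determinacy of $\EG$}\label{sec:example}

Adding a letter in front of a word shifts the indices of its gaps by at most one, so $\EG$ is prefix-independent. Its ultimately periodic words are those of $\{a,b\}^*a^\omega$, but it also contains words with infinitely many $b$'s, so it is not $\omega$-regular. It is a countable union of closed sets, so its games are determined~\cite{Mar75}. It remains to bound the memory of the winner. All game graphs in this section are finitely branching.

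\subparagraph*{Three states for Eve.}
Eve can count neither the number of gaps nor the length of the current one. She will instead measure time by watching a potential on the vertices decrease.

\begin{lemma}\label{lem:eve-local}
If Eve wins from some vertex of a game graph, then she wins with three states from some vertex of this graph.
\end{lemma}

\begin{proof}
For $j\ge0$, let $U_j$ be the set of words in which every gap $n_i$ with $i\geq1$ satisfies $n_i\ge4^{j+i}$. For an integer $\theta\ge1$, let $T_\theta$ be the set of words of $U_{\lceil\log_4\theta\rceil}$ that begin with $a^\theta$. These sets are closed and decrease with $j$ and $\theta$. They satisfy
\begin{equation}\label{eq:res}
a^{-1}U_j=U_j,\qquad b^{-1}U_j=T_{4^{j+1}},\qquad a^{-1}T_{\theta+1}\subseteq T_{\theta},\qquad b^{-1}T_\theta=\emptyset .
\end{equation}
For a vertex $v$, define two elements of $\N\cup\{\infty\}$, with $\sup\emptyset=0$:
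\[
t(v)=\sup\{\theta\ge1\mid\text{Eve wins $T_\theta$ from }v\},\qquad
u(v)=\sup\{j\ge1\mid\text{Eve wins $U_j$ from }v\}.
\]
For $j\ge1$, the inequality $t(v)>4^{j-1}$ implies $u(v)\ge j$.

We first show that $t(v)\ge16$ for some $v$. Otherwise, by determinacy of closed games, Adam can force from every vertex a finite word that ends with $b$ and has a gap $n_i<4^{2+i}$. Let him do this repeatedly. A round that starts after $r$ occurrences of $b$ gives a gap of the whole play with $n_i/4^i<4^{2-r}$. So Adam wins from every vertex, a contradiction.

If $t(v)\ge2$, call an edge from $v$ to $v'$ a \emph{$t$-edge} when it is labelled $a$ and $t(v')\ge t(v)-1$. If $u(v)\ge1$, call it a \emph{$u$-edge} when it is labelled $a$ and $u(v')\ge u(v)$, or it is labelled $b$ and $t(v')\ge4^{u(v)+1}$. By~\eqref{eq:res}, if $t(v)\ge2$ then all edges from $v$ are $t$-edges when Adam owns $v$, and at least one is when Eve owns $v$. For $t(v)=\infty$ this uses finite branching: some edge starts a winning strategy for infinitely many $T_\theta$. The same holds for $u$-edges when $u(v)\geq1$.

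Let $\ell(v)=\lfloor\log_2t(v)\rfloor$. Eve's strategy has states $2$, $1$ and $0$.
\begin{itemize}
\item In states $2$ and $1$, she plays $t$-edges. After each edge, the state becomes $2$ if $\ell$ has increased, goes down by one if $\ell$ has decreased, and is unchanged otherwise.
\item In state $0$, she plays $u$-edges. The state returns to $2$ upon reading $b$.
\end{itemize}

Suppose that a gap begins in state $2$ at a vertex with $t\ge4^j$, where $j\ge2$. Along a $t$-edge, $\ell$ drops by at most one. Hence, until state $0$ is reached, we have $\ell\ge2j$ in state $2$ and $\ell\ge2j-1$ in state $1$. If state $0$ is never reached, only $a$'s are read and Eve wins.

Otherwise, let $m\ge2j$ be the value of $\ell$ at the last moment in state $2$ before state $0$ is reached. From that moment, $\ell$ drops to $m-1$, stays there, and drops again. So $t$ goes from at least $2^m$ to $2^{m-1}-1$, which takes more than $2^{m-1}\ge4^j/2$ letters $a$. Since $2^{m-1}-1>4^{j-1}$, we now have $u\ge j$. This remains true until the next $b$, if there is one. The next gap then begins in state $2$ at a vertex with $t\ge4^{j+1}$.

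Starting in state $2$ at a vertex with $t\ge16$, Eve therefore ensures $n_i\ge4^{i+2}/2$ for every gap.
\end{proof}

The passage to the whole winning region is a standard argument for prefix-independent objectives (see~\cite{Zie98,Kop08}).

\begin{lemma}\label{lem:eve}
Eve wins with three states from every vertex from which she wins.
\end{lemma}

\begin{proof}
Let $D$ be the set of vertices from which she wins with three states. Well-order the three-state strategies, ignoring initial states. For $v\in D$, let $\sigma_v$ be the least one that wins from $v$ for some initial state. Let Eve follow $\sigma_v$ at $v$, resetting her memory to a winning initial state whenever $\sigma_v$ changes. By prefix-independence, the play stays in $D$ and $\sigma_v$ never increases, so it stabilises. Thus a single three-state strategy wins from all of $D$, with suitable initial states. Consequently, $D$ contains each vertex of Eve with an edge into $D$, and each vertex of Adam whose edges all lead to $D$.

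Let $Y$ be Eve's winning region minus $D$, and suppose that $Y\ne\emptyset$. By the above, the subgraph induced by $Y$ has no dead-end, Eve wins in it from every vertex, and every edge by which Adam can leave $Y$ leads to $D$. Apply Lemma~\ref{lem:eve-local} to this subgraph, and let Eve switch to her strategy on $D$ if the play enters $D$. This puts a vertex of $Y$ in $D$, a contradiction.
\end{proof}

\subparagraph*{Three states for Adam.}
Adam will imitate a history of an arbitrary winning strategy, always preferring histories with fewer $b$'s. Switching histories may prolong a gap, but the total delay is controlled by a geometric sum.

\begin{lemma}\label{lem:adam}
Adam wins with three states from every vertex from which he wins.
\end{lemma}

\begin{proof}
Let $\sigma$ win for Adam from $v_0$, and let $T$ be the finitely branching tree of finite plays from $v_0$ consistent with $\sigma$. The \emph{index} of a node is its number of $b$'s, and its \emph{age} is the number of $a$'s at the end of its label. Every branch has infinitely many $b$'s, so by K\H{o}nig's lemma there are finitely many nodes of each index.

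Every branch satisfies $\liminf n_i/4^i=0$. By K\H{o}nig's lemma again, there are $0=I_1<I_2<\cdots$ such that, for each $r$, every branch has a gap $n_i\le4^i/r$ with $I_r\le i<I_{r+1}$. (A similar division into finite stages is used in~\cite{BIPTV24}.) For $i$ in this interval, put $\tau(i)=4^i/r$, and call a gap $n_i$ \emph{short} if $n_i\le\tau(i)$. A node of index $i\in[I_r,I_{r+1})$ receives one of three statuses:
\begin{itemize}
\item \emph{done}, if it has already completed a short gap $n_j$ with $j\ge I_r$;
\item \emph{early}, if it is not done and its age is at most $\tau(i)$;
\item \emph{late}, otherwise.
\end{itemize}

Adam's memory state is a status. Given a vertex and a status, the \emph{current node} is a fixed node with this last vertex and this status, of least index and, subject to this, of greatest age. Adam plays as $\sigma$ does at the current node. Any edge then taken extends the current node to a child in $T$, and the new memory state is the status of this child. The initial state is early, the status of the root. The current node is thus always defined. We use three properties.
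\begin{enumerate}
\item[(a)] The index of the current node is at most the number of $b$'s actually read.
\item[(b)] When $a$ is read, either the index of the current node decreases, or it is unchanged and the age increases. So within an actual gap, no pair (index, age) is repeated.
\item[(c)] If the status is early after reading $a$, then it was early before.
\end{enumerate}
By (b), and since there are finitely many nodes of each index, every play has infinitely many $b$'s. Call it a \emph{success} when $b$ is read in state early.

If the actual gap $n_i$ ends with a success, then by (c) the status was early throughout this gap. By (a) and (b),
\[
n_i\le\sum_{j\le i}\bigl(\tau(j)+1\bigr).
\]
Since $\tau(j)=o(4^j)$, the right-hand side is $o(4^i)$. Hence Adam wins if there are infinitely many successes.

Otherwise, choose $r$ such that all successes occur at current nodes of index less than $I_r$. We claim that the current node always has index less than $I_{r+1}$, and less than $I_r$ when it is done. This is preserved by reading $a$, and by replacing a child with the current node of the same status. Reading $b$ from an early or done node gives a child of index at most $I_r$, and a node of index $I_r$ is never done. Reading $b$ from a late node gives an early child. Its index lies in the same interval $[I_s,I_{s+1})$ as that of its parent, because every branch has a short gap in each interval. This proves the claim. Only finitely many nodes are therefore ever current. By (b) the gaps are bounded, and Adam wins.
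\end{proof}

Lemmas~\ref{lem:eve} and~\ref{lem:adam} complete the proof of Theorem~\ref{thm:example}.

\section{Regularity over ultimately periodic words}\label{sec:periodic}

In this section $C$ is finite, and $W$ has finitely many residuals and is finite-memory determined over finitely branching graphs with general memory. We write $\opp$ for the opponent of a player $P$.

\subparagraph*{Loops.}
The residuals of $W$ form a finite deterministic automaton, with transitions $q\re{c}c^{-1}q$. Fix a strongly connected component $G$ of it that has at least one edge. An infinite path of $G$ from $q$ is \emph{won by Eve} if its label belongs to $q$, and by Adam otherwise. Adding or removing a finite prefix of the path does not change its winner. A \emph{loop} is a nonempty closed path. A loop $u$ is a \emph{$P$-loop} if $P$ wins $u^\omega$; this is invariant under rotations and powers.

A \emph{$G$-game} is a finitely branching game graph with an initial vertex, in which each vertex has a \emph{type} in $V(G)$ and each edge is labelled by a nonempty path of $G$ between the types of its endpoints. The winner of a play is the winner of the concatenated path. We obtain an ordinary game by subdividing the edges and adding an initial path whose label leads from $W$ to the initial type. So in every $G$-game, one of the players has a finite-memory winning strategy. In a finite $G$-game, two finite-memory strategies produce an ultimately periodic play.

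\begin{lemma}\label{lem:uniform}
There is $k\ge1$ such that the winner of any finite $G$-game wins with $k$ states.
\end{lemma}

\begin{proof}
Otherwise, one player $P$ wins finite $G$-games $\mathcal G_1,\mathcal G_2,\dots$ and needs more than $n$ states in $\mathcal G_n$. An ultimately periodic play of $\mathcal G_1$ won by $P$ provides a $P$-loop $\alpha$. Take an infinite ray of vertices of $\opp$ with edges labelled $\alpha$. From its $n$-th vertex, add an edge to the initial vertex of $\mathcal G_n$, labelled by any path with the right endpoints. Player $P$ wins this $G$-game, and hence wins it with finitely many states. That many states then suffice in every $\mathcal G_n$, a contradiction.
\end{proof}

Fix such a $k$. The next lemma adapts the lower-bound game of Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{DJW97}.

\begin{lemma}\label{lem:change}
Let $w_{ji}$, for distinct $i,j\in\{0,\dots,k\}$, be loops of length at least $2$ that all end with the same edge. For no player $P$ do both of the following hold.
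\begin{enumerate}
\item[(A)] Every nonempty product $w_{i_0i_1}w_{i_1i_2}\cdots w_{i_{r-1}i_r}$ with $i_r=i_0$ is a $P$-loop.
\item[(B)] For each $i$, every nonempty product of loops from $\{w_{ji}\mid j\neq i\}$ is a $\opp$-loop.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume both, and write $w_{ji}=w'_{ji}e$ with $e$ the common last edge. Consider the finite $G$-game with an initial vertex $o$ of $P$, vertices $0,\dots,k$ of $\opp$, and edges $o\re{e}j$ and $j\re{w'_{ji}}o$. Let $P$ answer each edge $w'_{ji}$ by moving to $i$. By (A), this defeats every finite-memory strategy of $\opp$. So $P$ wins the game, and does so with $k$ states. Such a strategy never moves to some vertex $i$. By (B), $\opp$ defeats it by playing $w'_{ji}$ at each vertex $j\ne i$.
\end{proof}

\subparagraph*{Certificates.}
We now find, in any semigroup of loops, one loop whose presence decides the winner. The proof uses a Banach--Mazur game, in which the players alternately choose loops. To keep the branching finite, a player must wait along a ray to obtain more choices.

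\begin{lemma}\label{lem:certificate}
Let $S$ be a nonempty set of loops at a vertex of $G$, closed under concatenation. There are a player $P$ and $z\in S$ such that $zs$ is a $P$-loop for every $s\in S$.
\end{lemma}

\begin{proof}
This is clear if all loops in $S$ have the same winner. Otherwise, fix for each player $P$ a $\opp$-loop $\alpha_P\in S$. Below, finite subsets of $S$ are always nonempty. For finite $X,Y\subseteq S$, say that $Y$ \emph{beats $X$ for $P$} if $P$ wins the game in which $\opp$ and $P$ alternately choose a loop, from $X$ and from $Y$ respectively. It does not matter who starts.

\begin{claim}\label{claim:beat}
There are a player $P$ and a finite set $Y\subseteq S$ that beats every finite $X\subseteq S$ for $P$.
\end{claim}

\begin{proof}[Proof of the claim]
Suppose not. By determinacy, for each player $P$, every finite set is then beaten for $P$ by some finite set. For both players simultaneously, put $Y^P_0=\{\alpha_P\}$, and for $n\ge1$ choose a finite $Y^P_n$ that beats for $P$ the finite set
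\[
X^P_n=\bigl\{\alpha_{\opp}^{\,m}\,y\,\alpha_P^{\,n}\bigm| m<n,\ y\in Y^{\opp}_m\bigr\}.
\]
Consider the $G$-game with vertices $(P,n)$, owned by $P$, with initial vertex $(\text{Eve},0)$, and with edges
\[
(P,n)\re{\alpha_P}(P,n+1)\qquad\text{and}\qquad(P,n)\re{y}(\opp,0)\quad\text{for }y\in Y^P_n .
\]
Some player, say $\opp$, has a finite-memory winning strategy. It never stays on the ray of $\opp$ forever, since $\alpha_{\opp}$ is a $P$-loop. The place where it leaves the ray is determined by the memory state on entry. So there is $n\geq1$ such that it always leaves before $(\opp,n)$. Let $P$ go to $(P,n)$ at every turn, and choose there according to a winning strategy for $Y_n^P$ against $X^P_n$. Up to a finite prefix, the resulting path is a play of that strategy. So $P$ wins it, a contradiction.
\end{proof}

Fix $P$ and $Y$ as in Claim~\ref{claim:beat}, and any $\alpha\in S$. Let $Y^{\le k}$ be the set of products of at most $k$ elements of $Y$, including the empty product, and let $B=\alpha Y^{\le k}$. We show that for each finite $T\subseteq S$ there is $z'\in B$ such that $\alpha z't$ is a $P$-loop for all $t\in T$. Since $B$ is finite, one $z'$ then works for all $t\in S$, and $z=\alpha z'$ is as required.

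Let $T'=Y^{\le k}T$, and let $\sigma$ be a finite-memory strategy with which $Y$ beats $T'\alpha B$ for $P$. Let $M$ be the set of its states that can occur when $\opp$ is about to move. Write $\sigma(m,x)\in Y$ for its answer to $x$ from state $m\in M$.

Consider a new finite $G$-game. At the initial vertex, which is the only vertex of $P$, this player takes an edge labelled $\alpha$ to a pair $(m,t')\in M\times T'$. There, $\opp$ chooses $s\in B$ and $t''\in T'$, and returns by an edge labelled
\[
s\;\sigma(m,t'\alpha s)\;t''.
\]
Let $P$ next move to $(m',t'')$, where $m'$ is the state of $\sigma$ after its answer to $t'\alpha s$. The resulting path is a suffix of a play of $\sigma$, so $P$ wins the new game.

By Lemma~\ref{lem:uniform}, $P$ wins using only $k$ pairs $(m_1,t_1),\dots,(m_k,t_k)$, not necessarily distinct. Define
\[
s_0=\alpha,\qquad s_j=s_{j-1}\,\sigma(m_j,t_j\alpha s_{j-1})\quad(1\le j\le k),\qquad z'=s_k\in B .
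\]
For $t\in T$ and each $j$, we have $z't\in s_jT'$, so $\opp$ can play $z't$ at $(m_j,t_j)$. Thus $(\alpha z't)^\omega$ is produced by a play consistent with a winning strategy of $P$.
\end{proof}

\begin{example}
Over $C=\{-1,+1\}$, a periodic word is in $\STI$ exactly when its period has positive sum. Every finite word has extensions of either sign, so the conclusion of Lemma~\ref{lem:certificate} fails for $S=C^+$. Hence no prefix-independent objective with these periodic words is finite-memory determined over finitely branching graphs, however it treats the other words.
\end{example}

\subparagraph*{Frames.}
A \emph{frame} is a strongly connected graph $H$, possibly infinite and with at least one edge, together with a morphism to $G$ that is injective on the outgoing edges of each vertex. Images under such morphisms are called \emph{projections}. A loop of $H$ is a $P$-loop if its projection is. The graph $G$ is itself a frame.

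Apply Lemma~\ref{lem:certificate} to the projections of the loops at one vertex of $H$. We get a player $P$ and a path $z$ of $H$ such that a loop $u$ of $H$ is a $P$-loop whenever $z$ occurs in $u^\omega$. We call $z$ a \emph{certificate} and $P$ the \emph{owner} of $H$. The owner is unique, since any two finite paths lie on a common loop.

We decompose the loops that the owner loses into new frames. This follows the pattern of Zielonka trees~\cite{Zie98} and layered automata~\cite{CLW26}, and uses the follower sets of symbolic dynamics~\cite{LM95}.

Let $P$ own $H$. Let $F$ be the set of nonempty finite paths that occur in $u^\omega$ for some $\opp$-loop $u$ of $H$. It is closed under nonempty factors and contains no certificate. For each $p\in F$, there is a nonempty $y$ such that $py$ is a $\opp$-loop. For $p\in F$, let
\[
\Fol(p)=\{v\text{ nonempty}\mid pv\in F\}.
\]
This set is nonempty, so it determines the last vertex of $p$. If $xp\in F$, then $\Fol(xp)\subseteq\Fol(p)$. Call $s\in F$ \emph{synchronising} if $\Fol(xs)=\Fol(s)$ whenever $xs\in F$.

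\begin{lemma}\label{lem:sync}
Every $p\in F$ is a suffix of a synchronising path.
\end{lemma}

\begin{proof}
Otherwise, there are paths $p_0=p$ and $p_{i+1}=x_ip_i$ in $F$, and paths $v_i\in\Fol(p_i)\setminus\Fol(p_{i+1})$, for all $i\in\N$. Since $p_iv_i\in F$, there is a $\opp$-loop of the form $u_i=v_iy_ip_i$. Apply Lemma~\ref{lem:change} to the projections of $w_{ji}=u_i$, which all end with the projection of the last edge of $p$. Property (B) is clear. The $\omega$-power of a product as in (A) contains $u_ju_i$ for some $j>i$. It thus contains $p_{i+1}v_i\notin F$, so the product is a $P$-loop. This contradicts Lemma~\ref{lem:change}.
\end{proof}

If $s$ is synchronising and $e$ is an edge with $se\in F$, then $se$ is synchronising, and $\Fol(se)$ depends only on $\Fol(s)$ and $e$. Let $H^+$ be the graph whose vertices are the sets $\Fol(s)$ for $s$ synchronising, with one edge $\Fol(s)\to\Fol(se)$ above each edge $e\in\Fol(s)$. The nonempty finite paths from the vertex $\Fol(s)$ project bijectively onto the set $\Fol(s)$.

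\begin{lemma}\label{lem:children}
Let $s$ be synchronising. Every finite path of $H^+$ from $\Fol(s)$ extends to a $\opp$-loop at $\Fol(s)$ whose projection to $H$ ends with $s$. The graph $H^+$ is a disjoint union of frames owned by $\opp$, and the projections to $H$ of its nonempty finite paths are exactly the elements of $F$.
\end{lemma}

\begin{proof}
For $v\in\Fol(s)$, choose $y$ such that $svy$ is a $\opp$-loop. Then $svys\in F$ and $\Fol(svys)=\Fol(s)$. So $vys$ lifts to a $\opp$-loop at $\Fol(s)$, which proves the first assertion. It follows that every edge of $H^+$ lies on a cycle, so $H^+$ is a disjoint union of frames. A certificate of any of them lies on a $\opp$-loop, so its owner is $\opp$. The last assertion follows from the first one and Lemma~\ref{lem:sync}.
\end{proof}

We call these frames the \emph{children} of $H$; there are none if $F$ is empty. The \emph{descendants} of $G$ are $G$, its children, their children, and so on.

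\begin{lemma}\label{lem:size}
There is $N\in\N$ such that every descendant of $G$ has at most $N$ vertices.
\end{lemma}

\begin{proof}
Let $\rho$ be such that every two-colouring of the pairs of a $\rho$-element set has a monochromatic subset of size $k+1$, and let $N=\rho\,|E(G)|$. Let $G=H_0,H_1,\dots,H_n$ be successive children, and suppose that $H_n$ has more than $N$ vertices. Then $\rho$ of them have an incoming edge above the same edge $e$ of $G$.

Write $h^m$ for the projection to $H_m$ of a vertex $h$ of $H_n$. The \emph{level} of two of our $\rho$ vertices is the largest $m$ at which their projections coincide, so $0\le m<n$. Colour each pair by the owner of $H_m$, where $m$ is its level. We obtain vertices $h_0,\dots,h_k$ whose pairs all have the same colour $P$.

Let $i\ne j$, and let $m$ be the level of $h_i$ and $h_j$. The vertices $h_i^{m+1}$ and $h_j^{m+1}$ are distinct sets of paths of $H_m$. Choose a loop $w_{ji}$ of $H_{m+1}$ at $h_i^{m+1}$ as a concatenation of four loops at this vertex, such that:
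\begin{enumerate}
\item if $h_i^{m+1}\not\subseteq h_j^{m+1}$, the projection of the first to $H_m$ begins with a path that is not in $h_j^{m+1}$;
\item the projection of the second to $H_m$ ends with a synchronising $s$ such that $\Fol(s)=h_i^{m+1}$;
\item the third contains a certificate of $H_{m+1}$;
\item the fourth ends with an edge above $e$.
\end{enumerate}
This is possible by Lemma~\ref{lem:children}. By the second item, the projection $p$ of $w_{ji}$ to $H_m$ satisfies $\Fol(p)=h_i^{m+1}$. We check that the projections of these loops to $G$ satisfy (A) and (B), contradicting Lemma~\ref{lem:change}.

For (B), fix $i$ and a product of loops $w_{ji}$, and let $m$ be the least level involved. Projected to $H_{m+1}$, the factors form a loop at $h_i^{m+1}$ that contains a certificate. Since $\opp$ owns $H_{m+1}$, it is a $\opp$-loop.

For (A), take a cyclic sequence $(i_t)$, extended periodically to all integers $t$. Let $m$ be the least level of two consecutive vertices $h_{i_t},h_{i_{t+1}}$. All the $h_{i_t}$ have the same projection to $H_m$, so the factors project to a loop $u$ of $H_m$. The sets $A_t=h_{i_t}^{m+1}$ are periodic in $t$ and not all equal, so $A_{t+1}\not\subseteq A_t$ for some $t$. Let $t'<t$ be greatest with $A_{t'}\ne A_{t'+1}$, and let $p$ be the concatenation of the projections to $H_m$ of
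\[
w_{i_{t'}i_{t'+1}},\ \dots,\ w_{i_{t-1}i_t}.
\]
The first of these has level $m$, and its projection has follower set $A_{t'+1}=A_t$. The others have larger level, and so project to loops of $H_{m+1}$ at $A_t$. Hence $\Fol(p)=A_t$. By the first item, the projection of $w_{i_ti_{t+1}}$ begins with some $v\notin A_t$. So $u^\omega$ contains $pv$, which is outside the set $F$ of the frame $H_m$. Therefore $u$ is a $P$-loop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}, first item]
By Lemma~\ref{lem:size}, $G$ has finitely many descendants up to isomorphisms that commute with the projections to $G$. We claim that no such frame $H$ is isomorphic to one of its own proper descendants. Otherwise, composing the isomorphism with the projection to $H$ gives an endomorphism $\varphi$ of $H$. It commutes with the projection to $G$ and sends every nonempty finite path into $F$. Some positive power of $\varphi$ fixes a vertex. It then fixes the outgoing edges of this vertex, so it is the identity by strong connectivity. Thus $F$ contains a certificate, which is impossible. We may therefore use induction on isomorphism classes of descendants, from children to parents.

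Let $L(H)$ be the set of words whose run in the automaton of residuals has a suffix that is the projection of a path of $H$. This set is $\omega$-regular, and $L(H')\subseteq L(H)$ for each child $H'$ of $H$.

Let $P$ own $H$, and let $x\in L(H)$ be an ultimately periodic word won by $\opp$. Since $H$ is finite and its paths are determined by their source and projection, the corresponding path of $H$ ends with $u^\omega$ for a $\opp$-loop $u$. By Lemma~\ref{lem:children}, $u^N$ lifts to a child $H'$. As $H'$ has at most $N$ vertices, some power of $u$ lifts to a loop of $H'$. Hence $x\in L(H')$.

Define, with $H'$ ranging over the finitely many isomorphism classes of children of $H$,
\[
R_H=\begin{cases}
L(H)\setminus\bigcup_{H'}\bigl(L(H')\setminus R_{H'}\bigr)&\text{if Eve owns }H,\\[2pt]
\bigcup_{H'}R_{H'}&\text{if Adam owns }H.
\end{cases}
\]
By induction and the previous paragraph, $R_H$ is $\omega$-regular and has the same ultimately periodic words as $W\cap L(H)$. Every run ends in some component $G$, so the union of the sets $R_G$ is the required objective.
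\end{proof}

\section{From ultimately periodic words to all words}\label{sec:all}

The memory model matters only in the following lemma, which concerns one player and makes no assumption on residuals. Its proof lets Eve choose between two positions of a word. This is a finitely branching version of the choice games used by Ohlmann~\cite{Ohl23} and by Casares and Ohlmann~\cite{CO25} to construct universal graphs.

\begin{lemma}\label{lem:witness}
Let $C$ be finite and $W\subseteq C^\omega$. Suppose that Eve has finite chromatic memory in every finitely branching game that she wins, or that the same holds for $\varepsilon$-memory. If $R$ is $\omega$-regular and $W\cap R\ne\emptyset$, then $W\cap R$ contains an ultimately periodic word.
\end{lemma}

\begin{proof}
Let $x=x_0x_1\cdots\in W\cap R$, and fix an accepting run $q_0q_1\cdots$ on $x$ of a finite B\"uchi automaton for $R$. There are an accepting state $f$ and $n_0\ge1$ such that $q_n=f$ for infinitely many $n\in\{n_0,n_0+2,n_0+4,\dots\}$. Call the elements of this set \emph{positions}, and call a position $n$ \emph{accepting} if $q_n=f$. Partition the positions into consecutive finite intervals $J_1,J_2,\dots$, where $J_s$ contains at least $s$ accepting positions.

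\subparagraph*{The choice game.}
Eve's vertices are the sets $\{n,n'\}$ of one or two positions from the same interval. The game starts with a path labelled $x_0\cdots x_{n_0-1}$ leading to $\{n_0\}$. At a set, Eve selects one of its elements $m$, the letters $x_mx_{m+1}$ are read, and Adam proposes a set containing $m+2$. In the chromatic case, her choice is carried by an edge labelled $x_m$ and his by an edge labelled $x_{m+1}$. In the case of $\varepsilon$-memory, both choices are carried by unlabelled edges, and between them lies a path labelled $x_mx_{m+1}$ that depends only on $m$.

This game is finitely branching. Eve wins it by selecting $n_0,n_0+2,\dots$ in turn, which produces $x$. Fix a finite-memory winning strategy of the assumed kind. In both cases, its state at the next set depends only on its state at the current set and on the selected position.

Let $\mu(n)$ be its state at $\{n\}$ when Adam proposes only singletons, and call $(q_n,\mu(n))$ the \emph{colour} of $n$. From now on, Adam proposes only sets whose elements have the same colour. By induction, the memory state at $\{n,n'\}$ is then always $\mu(n)=\mu(n')$. So Eve's selection depends only on the set. Moreover, the states $q_n$ yield a run of the B\"uchi automaton on the word produced.

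Let $n<n'$ be positions of the same colour in the same interval, with an accepting position in $[n,n')$. If Eve selects $n$ from $\{n,n'\}$, then Adam can produce $x_0\cdots x_{n-1}(x_n\cdots x_{n'-1})^\omega$. This word is in $W\cap R$, and we are done. So assume that she selects $n'$ from every such pair. Adam can then force a jump from $n$ to $n'$.

\subparagraph*{Producing high powers.}
Let $\Gamma$ be the finite graph on colours in which each position $n$ gives an edge labelled $x_nx_{n+1}$, from the colour of $n$ to that of $n+2$. In $J_s$, take a most frequent colour among the accepting positions. Consecutive occurrences of it delimit \emph{segments}, whose number tends to infinity with $s$. Each segment gives a closed walk of $\Gamma$, whose edges include a simple cycle through this colour.

There are finitely many simple cycles. Hence there is one, $\gamma$, based at a colour with first component $f$, with the following property: the number of segments of $J_s$ that contain all edges of $\gamma$ is unbounded in $s$. Let $c$ be the label of $\gamma$.

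In $J_s$, keep every second one of these segments. Choose positions $p_1<p_2<\cdots$, one in each kept segment, whose edges follow $\gamma$ repeatedly from its base. The positions $p_j+2$ and $p_{j+1}$ have the same colour, and a whole segment lies between them. So Adam can force a jump from $p_j+2$ to $p_{j+1}$, for each $j$. Doing so in every interval, he produces a word of $W$ whose run reads arbitrarily high powers of $c$ from the state $f$. We can write this word as
\[
y=w_0\,c\,w_1\,c^2\,w_2\,c^3\,w_3\cdots,
\]
where $w_0$ leads from $q_0$ to $f$, and $c$ and all $w_n$ with $n\ge1$ are nonempty and lead from $f$ to $f$.

\subparagraph*{A one-player game.}
Let Eve own vertices $0,1,2,\dots$, with paths $n\re{c}n+1$ for $n\ge0$, paths $n\re{w_n}0$ for $n\ge1$, and an initial path labelled $w_0$ leading to $0$. This graph is finitely branching, and she wins by producing $y$. So she wins with finite memory. If the resulting play visits $0$ infinitely often, a memory state repeats there and the play is ultimately periodic. Otherwise, its label ends with $c^\omega$. In both cases the label is an ultimately periodic word of $W\cap R$.
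\end{proof}

Theorem~\ref{thm:example} shows that Lemma~\ref{lem:witness} fails for general memory: take $W=\EG$, and let $R$ be the set of words with infinitely many $b$'s.

\begin{proof}[Proof of Theorem~\ref{thm:regular}, second item]
If $W$ is $\omega$-regular, a deterministic parity automaton for $W$ serves as memory in both models, by positional determinacy of parity games~\cite{Zie98}.

Conversely, either assumption implies finite-memory determinacy with general memory. By the first item, some $\omega$-regular $R$ has the same ultimately periodic words as $W$. Lemma~\ref{lem:witness}, applied to $W$ and the complement of $R$, gives $W\subseteq R$. With the players exchanged, and applied to the complement of $W$ and to $R$, it gives $R\subseteq W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parity}]
Parity objectives are positionally determined. Conversely, let $W$ be prefix-independent and positionally determined over finitely branching graphs. By Theorem~\ref{thm:regular}, $W$ is $\omega$-regular. We finish along the lines of~\cite{CN06}. Here $G$ has one vertex, so loops are nonempty words. A product of two $P$-loops is a $P$-loop, since $\opp$ has no positional winning strategy when choosing between them at a single vertex.

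Let $D\subseteq C$ be nonempty. By Lemma~\ref{lem:certificate}, there are $P$ and $z\in D^+$ such that all words of $zD^*$ are $P$-loops; take $z$ shortest. Suppose that $z=z_1z_2$ with both factors nonempty. Then there are $\opp$-loops $z_1s_1$ and $z_2s_2$ with $s_1,s_2\in D^*$. So $s_1z_1z_2s_2$ and its rotation $zs_2s_1$ are $\opp$-loops, a contradiction. Hence $z$ is a letter.

Starting from $D=C$, remove this letter and repeat. Give the letters decreasing priorities in the order of removal, even exactly when $P$ is Eve. The resulting parity objective has the same ultimately periodic words as $W$, and therefore equals $W$.
\end{proof}

\end{document}
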